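# An Exact Trade-off between Reversal Correlation and Order Sensitivity, and Why RoPE's Geometric Frequencies Attain It

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion language models (MDMs) can often answer reversed queries about facts seen in only one order. Jeon et al. (2026) trace this in part to a correlation between the attention scores that a token receives on the two sides of the mask. Yet a bidirectional model must also be able to tell those sides apart. We ask how much of this ability is compatible with a given correlation, and which positional encoding retains the most.

For a rotary head on $L$ positions, let $\rho$ be the average forward–reverse score correlation, and let $\gamma$ be the largest margin with which a unit key separates all right offsets from all left offsets. We prove that

$$\rho+\Lambda_L^2\gamma^2\le 1,$$

where $\Lambda_L=\frac2\pi\ln L+O(1)$ is explicit, and that equality is attained for every $L$ and every $\rho$. Standard RoPE with base $L^\beta$ attains this frontier asymptotically for every $\beta\ge1$, provided the head dimension is at least a fixed positive power of $L$. Conversely, every asymptotically optimal head must spread its order-sensitive frequencies uniformly on a logarithmic scale. The trade-off therefore characterizes the geometric frequency schedule.

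## 1 Introduction

Autoregressive language models trained on a fact in one order often cannot retrieve it in the other, a failure known as the *reversal curse* (Berglund et al., 2024). The failure is milder in MDMs (Kitouni et al., 2024; Nie et al., 2025). Jeon et al. (2026) explain the difference in a one-layer model. The evidence carried by a token is stored independently of its position, and the attention score that retrieves it remains correlated when the token moves across the mask. This correlation is positive in expectation for RoPE (Su et al., 2024) under their assumptions, and it equals one for ALiBi (Press et al., 2022).

High correlation has a cost. The prompts "[M]'s child is Bob" and "Bob's child is [M]" have different answers, and a model with full attention has no causal mask to distinguish them. Reverse transfer benefits when the two sides of the mask look alike, while reading word order requires them to look different. Jeon et al. (2026, App. E.5) caution that an encoding with strong reverse transfer may trade off against order-sensitive tasks, but do not quantify this.

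We therefore ask: *among all rotary encodings with a given forward–reverse correlation, which one best distinguishes left from right?*

We first determine the optimal trade-off exactly, at every sequence length and over all frequency schedules, head dimensions, and queries. We then show that the schedule already in use is asymptotically optimal, including the leading constant. Standard RoPE with base $b=L^\beta$, $\beta\ge1$, has

$$\rho=1-\frac{\ln L}{\ln b}+o(1),\qquad \gamma=\frac{\pi+o(1)}{2\sqrt{\ln L\,\ln b}},$$

so changing the base moves the encoding along the frontier. Finally, we prove that logarithmically uniform spacing is necessary. The loss from uneven spacing is given by the harmonic mean of the density of frequencies across octaves.

## 2 Background and Related Work

### 2.1 Reversal Transfer and Rotary Frequencies

Zhu et al. (2024) derive the autoregressive reversal curse from an asymmetry in the learned weights. For MDMs, Jeon et al. (2026) bound the expected forward–reverse score correlation at distance $\Delta$ from below by $\operatorname{Tr}R(2\Delta)/D$, where $R$ is the RoPE rotation in dimension $D$. Coda-Forno et al. (2026) find experimentally that masked training can improve reversal without making a model blind to order, so both requirements matter in practice.

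Geometric frequencies go back to Vaswani et al. (2017). Most analyses take this schedule as given and study its base (Men et al., 2024; Liu, 2026) or the frequencies that trained heads use (Barbero et al., 2025). Wang et al. (2025) estimate sine and cosine averages over the schedule. Li (2026) writes the difference between scores at opposite offsets as a sine sum and measures this directional component in trained heads. Closest in aim, Wu et al. (2026) find the best *single* frequency for a dependency profile of given width. We optimize over entire spectra. We know of no earlier extremal problem shown to single out the geometric schedule of RoPE.

### 2.2 The Greater-Than Matrix

Separating left from right amounts to realizing the signs of the matrix $\operatorname{sgn}(j-i)$. The logarithmic cost of this matrix is classical (Kwapień and Pełczyński, 1970; Bennett, 1977). Srinivasan and Yehudayoff (2023) use Hilbert's inequality to show that the complex discrepancy of greater-than is $(1+o(1))\pi/(2\ln L)$. This corresponds to the endpoint $\rho=0$ of our frontier, to leading order.

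The constant $\Lambda_L$ is also known. It is the Schur multiplier norm of the sign matrix (Mathias, 1993), and it appears in Szegő's (1943) inequality for conjugate trigonometric polynomials. We borrow the Fourier diagonalization behind that constant, as well as the use of the Hilbert matrix as a dual witness. Our contributions are the exact dependence on $\rho$, attainment by standard RoPE, and the characterization of near-optimal spectra.

## 3 One-Layer Setup: Correlation and Order Margin

This section defines the two quantities being compared. Both concern the pre-softmax score that a mask at position $i$ assigns to an evidence token at position $j$, in a sequence of length $L\ge2$.

**Rotary scores.** Let $D=2m$, and choose any frequencies $\theta_1,\dots,\theta_m\in[0,\pi]$. The matrix $R(\Delta)$ rotates the $s$-th coordinate plane by $\theta_s\Delta$. For a unit query $\mathbf q$ and a key $\mathbf k$, the score at offset $\Delta=j-i$ is

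$$S(\Delta)=\mathbf q^\top R(\Delta)\mathbf k .$$

We call a choice of frequencies and query a *rotary head*. Standard RoPE with base $b$ has $\theta_s=b^{-(s-1)/m}$.

This form covers every encoding that multiplies queries and keys by orthogonal matrices $U_j$ such that $U_i^\top U_j$ depends only on $j-i$. Indeed, $U_i^\top U_j=(U_1^\top U_2)^{j-i}$, and we may take the real normal form and pad its one-dimensional blocks.

Write $\mathbf q_s,\mathbf k_s\in\mathbb R^2$ for the components in plane $s$. The *spectrum* of the head is the probability measure

$$\mu=\sum_s w_s\delta_{\theta_s},\qquad w_s=\|\mathbf q_s\|^2 .$$

The query is *balanced* if $w_s=1/m$ for all $s$.

**Forward–reverse correlation.** For a random key with isotropic covariance,

$$\operatorname{Corr}\big(S(\Delta),S(-\Delta)\big)=\mathbf q^\top R(2\Delta)\mathbf q .$$

For a balanced query this is the quantity $\operatorname{Tr}R(2\Delta)/D$ of Jeon et al. (2026). It also has a deterministic meaning. A step of the key along $\nabla_{\mathbf k}S(\Delta)$ that raises $S(\Delta)$ by one changes $S(-\Delta)$ by exactly this amount. We average over all placements:

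$$\rho=\frac1{L^2}\sum_{i,j=1}^L\mathbf q^\top R\big(2(j-i)\big)\mathbf q .$$

Lemma A.1 shows that $0\le\rho\le1$. Omitting the pairs with $i=j$ would only multiply $1-\rho$ by $L/(L-1)$.

**Order margin.** The ability of the head to distinguish the two sides is measured by

$$\gamma=\max_{\|\mathbf k\|\le1}\ \min_{1\le\Delta,\Delta'<L}\frac{S(\Delta)-S(-\Delta')}{2}.$$

Thus $g/(2\gamma)$ is the smallest norm of a key that scores at least $g$ higher at every right offset than at every left offset.

A fixed additive positional bias acts on all tokens alike and cancels when two keys are compared at the same offset. We therefore leave it out of $\gamma$. With this convention, ALiBi has all frequencies zero and $(\rho,\gamma)=(1,0)$.

## 4 Theoretical Results: Frontier, Attainment, and Rigidity

We first determine the best margin at each correlation, then show that standard RoPE attains it, and finally describe what happens under other schedules. Proofs are in App. A. App. B treats unequal distances and anisotropic keys.

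### 4.1 Frontier: The Exact Cost of Correlation

Define

$$\omega_r=\frac{(2r-1)\pi}{L}\quad\big(1\le r\le\lfloor L/2\rfloor\big),\qquad \Lambda_L=\frac2L\sum_r\cot\frac{\omega_r}2 .$$

Since $\cot u=1/u+O(1)$ on $(0,\pi/2]$, we have $\Lambda_L=\frac2\pi\ln L+O(1)$.

**Theorem 4.1 (Correlation–Order Frontier).** *For every $L\ge2$, every rotary head satisfies*

$$\rho+\Lambda_L^2\gamma^2\le1 .$$

*For every $\rho\in[0,1]$, equality holds for the head of dimension at most $L+2$ with spectrum*

$$\mu=\rho\,\delta_0+\frac{2(1-\rho)}{L\Lambda_L}\sum_r\cot\frac{\omega_r}{2}\;\delta_{\omega_r}. \tag{1}$$

Cauchy–Schwarz alone gives $\gamma=O(\sqrt{1-\rho})$, and the known bounds for greater-than give $\gamma=O(1/\ln L)$. The theorem shows that these two costs multiply.

The bound also limits how quickly order can be learned. Freeze the query, start from $\mathbf k=0$, and run unit-rate gradient flow on the key and any other parameters. For any nonnegative loss with initial value $\mathcal L_0$,

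$$\|\mathbf k(t)\|^2\le t\int_0^t\|\dot{\mathbf k}\|^2\le t\mathcal L_0 .$$

Opening a score gap $g$ between the two sides therefore takes time at least $g^2\Lambda_L^2/\big(4(1-\rho)\mathcal L_0\big)$.

For a head with $\rho<1$, we define its *efficiency* as the fraction of the optimal margin that it achieves:

$$\mathcal E=\frac{\Lambda_L\gamma}{\sqrt{1-\rho}}\in[0,1].$$

### 4.2 Attainment: Standard RoPE Traces the Frontier

The head in (1) has frequencies and query weights designed for one length. The next result requires only the standard schedule and an untrained query.

**Theorem 4.2 (Asymptotic Optimality of RoPE).** *Fix $\beta\ge1$ and $\eta>0$. Consider standard RoPE with base $b=L^\beta$, $m\ge L^\eta$ planes, and a balanced query. As $L\to\infty$,*

$$\rho\to1-\frac1\beta,\qquad \gamma=\frac{\pi+o(1)}{2\sqrt{\ln L\,\ln b}},\qquad \mathcal E\to1 .$$

*The same conclusions hold in probability for a normalized isotropic Gaussian query.*

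The reason is that averaging over geometric frequencies approximates integration against $d\theta/\theta$, and

$$\int_0^\infty\sin(\theta\Delta)\,\frac{d\theta}{\theta}=\frac\pi2\operatorname{sgn}\Delta .$$

A key obtained by turning the query through a right angle in each plane therefore produces an approximate step function of the offset. Frequencies between $1/L$ and $1$ build this step. The slower frequencies, which form a fraction $1-1/\beta$ of the schedule, supply the correlation.

### 4.3 Rigidity: Optimal Spectra Are Log-Uniform

To state a converse, we weight each frequency by the correlation it gives up. Let

$$F(\theta)=\frac{\sin^2(L\theta)}{L^2\sin^2\theta},\qquad x(\theta)=\min\Big\{1,\max\Big\{0,\frac{\ln(1/\theta)}{\ln L}\Big\}\Big\},$$

with $F(0)=F(\pi)=1$ and $x(0)=1$. Thus $x$ is the position of a frequency on a logarithmic axis running from $1$ to $1/L$.

Lemma A.1 gives $1-\rho=\int(1-F)\,d\mu$. The *active spectrum* $\nu$ is the distribution of $x(\theta)$ under the probability measure $(1-F)\,d\mu/(1-\rho)$. Write $W_1$ for the Wasserstein-1 distance and $\mathcal U$ for the uniform distribution on $[0,1]$.

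**Theorem 4.3 (Rigidity of the Geometric Schedule).** *There is an absolute constant $C$ such that, for $L\ge3$, every rotary head with $\rho<1$ satisfies*

$$\mathcal E^2+4\,W_1(\nu,\mathcal U)^2\le1+\frac{C}{\ln L}.$$

*Moreover, if $\nu$ vanishes on an open subinterval of $[0,1]$ of length $t$, then $\mathcal E\le C/(t^2\ln L)$.*

Hence $\mathcal E\to1$ forces $\nu\to\mathcal U$, whatever the dimension or query. The theorem constrains the distribution of frequencies across scales. It does not fix individual frequencies or constrain planes that barely rotate.

The next result gives the efficiency of an uneven schedule.

**Theorem 4.4 (Harmonic-Mean Law).** *Let $h$ be a strictly positive Lipschitz probability density on $[0,1]$, and put $H=\int_0^1dx/h(x)$.*

1. *If $L\to\infty$ and the active spectra converge weakly to $h(x)\,dx$, then $\limsup\mathcal E^2\le1/H$.*
2. *Fix $\rho_0\in[0,1)$. Independently for each plane, set $\theta_s=0$ with probability $\rho_0$, and otherwise set $\theta_s=L^{-X_s}$ with $X_s\sim h$. If the query is balanced and $m/\ln^3L\to\infty$, then $\rho\to\rho_0$ and $\mathcal E^2\to1/H$ in probability.*

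We have $H\ge1$, with equality only for $h\equiv1$. Thinly populated octaves dominate the cost, and extra frequencies elsewhere cannot make up for them. Taking $h\equiv1$ also shows that the frontier can be approached in polylogarithmic dimension. Some growth of the dimension is necessary.

**Proposition 4.5 (Dimension Requirement).** *Every rotary head with $m$ planes has $\gamma\le\pi/\lfloor(L/2)^{1/m}\rfloor$. In particular, $\gamma=\Omega(1/\ln L)$ requires $m\ge(1-o(1))\ln L/\ln\ln L$.*

## 5 Consequences for Common Encodings

The following comparisons are asymptotic. Unless stated otherwise, they use the setting of Theorem 4.2 with a balanced query.

**Changing the base.** Every base $L^\beta$ with $\beta\ge1$ is efficient. If $\beta<1$, the active spectrum vanishes on $(\beta,1)$, and Theorem 4.3 gives $\mathcal E=O(1/\ln L)$ for every query. The limiting efficiency thus jumps from zero to one at $\beta=1$.

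**Removing slow rotations.** Barbero et al. (2025) propose setting the lowest frequencies to zero. Doing so for frequencies below $1/L$ keeps the head on the frontier. The key in App. A.3 does not use these planes, and $\rho$ changes by $O(1/\ln L)$.

**Equally spaced frequencies.** If $\theta_s=\pi s/m$, then $\rho\to0$ and $\nu\to\delta_0$. Since $W_1(\delta_0,\mathcal U)=1/2$, Theorem 4.3 gives $\mathcal E\to0$.

**Position interpolation.** Dividing all frequencies by $\sigma\ge1$ (Chen et al., 2023) removes the highest octaves. Applying (3) below with $P(\theta)=\sin\theta$ and summing a geometric series gives

$$\gamma\le\frac{1+o(1)}{\sigma\sqrt{2\ln b}} .$$

This is a vanishing fraction of the margin of standard RoPE once $\sigma/\sqrt{\ln L}\to\infty$.

## 6 Limitations

The results concern the scores of one head. They do not determine reverse accuracy, which also depends on stored values and competing tokens. Deeper networks and learned token-dependent relative biases can represent order in other ways. The margin is a worst case over offsets, and data concentrated at one distance scale may favor another spectrum.

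Theorem 4.1 is exact at every length, but the optimality of standard RoPE is asymptotic. The error terms decay slowly, and we make no numerical claim about deployed models. The smallest dimension that approaches the frontier is located only between about $\ln L/\ln\ln L$ and $\ln^3L$. We report no experiments.

## 7 Conclusion

Forward–reverse correlation and order margin obey an exact trade-off in rotary attention. ALiBi lies at one end of the frontier, and standard RoPE asymptotically traces the rest as its base varies. A head can approach the frontier only if its active frequencies are asymptotically log-uniform. The correlation introduced to explain reversal transfer thus also yields an optimality property of geometric frequencies.

## Appendix A: Proofs of the Main Results

Throughout, $\ell=\ln L$, and $c,C$ denote positive absolute constants that may change from line to line. The symbol $\operatorname{avg}$ means the average over $\Delta=j-i$ with $(i,j)\in\{1,\dots,L\}^2$.

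### A.1 Spectral Form and an Area Inequality

**Lemma A.1.** *We have $\rho=\int F\,d\mu$. For real numbers $a_s$ with $\sum_sw_sa_s^2>0$,*

$$\gamma\ge\frac{\min_{1\le\Delta<L}\sum_sw_sa_s\sin(\theta_s\Delta)}{\big(\sum_sw_sa_s^2\big)^{1/2}}. \tag{2}$$

*If $P(\theta)=\sum_{\Delta=1}^{L-1}p_\Delta\sin(\theta\Delta)$ with all $p_\Delta\ge0$, then*

$$\gamma\sum_\Delta p_\Delta\le\Big(\int P^2\,d\mu\Big)^{1/2}. \tag{3}$$

*Proof.* The first claim follows from $\mathbf q^\top R(2\Delta)\mathbf q=\sum_sw_s\cos(2\theta_s\Delta)$ and

$$\operatorname{avg}\cos(2\theta\Delta)=\Big|\frac1L\sum_{j=1}^Le^{2\mathrm i\theta j}\Big|^2=F(\theta).$$

Let $J$ be the planar rotation by $\pi/2$, and put $\xi_s=\mathbf q_s^\top J\mathbf k_s$. Then

$$S(\Delta)=\sum_s(\mathbf q_s^\top\mathbf k_s)\cos(\theta_s\Delta)+\sum_s\xi_s\sin(\theta_s\Delta).$$

The key $\mathbf k_s=a_sJ^\top\mathbf q_s$ has no cosine part, has $\xi_s=w_sa_s$, and has squared norm $\sum_sw_sa_s^2$. Normalizing it proves (2).

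For a key attaining $\gamma$, taking $\Delta'=\Delta$ gives $\sum_s\xi_s\sin(\theta_s\Delta)\ge\gamma$ for $1\le\Delta<L$. Hence $\gamma\sum_\Delta p_\Delta\le\sum_s\xi_sP(\theta_s)$. Since $|\xi_s|\le\sqrt{w_s}\,\|\mathbf k_s\|$, Cauchy–Schwarz gives (3). ∎

The next lemma links the margin to the correlation.

**Lemma A.2 (Area Inequality).** *Let $K$ be a real antisymmetric $L\times L$ matrix with operator norm at most one. Then*

$$T_K(\theta)=\frac1L\sum_{i,j}K_{ij}\sin\big(\theta(j-i)\big)$$

*satisfies $T_K(\theta)^2\le1-F(\theta)$ for every $\theta$.*

*Proof.* Define $\mathbf u,\mathbf v\in\mathbb R^L$ by $u_j=\cos(\theta j)/\sqrt L$ and $v_j=\sin(\theta j)/\sqrt L$. Then $T_K=2\mathbf u^\top K\mathbf v$. Because $\mathbf u^\top K\mathbf u=0$, we may replace $\mathbf v$ by its component orthogonal to $\mathbf u$. This gives

$$T_K^2\le4\big(\|\mathbf u\|^2\|\mathbf v\|^2-\langle\mathbf u,\mathbf v\rangle^2\big).$$

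Also, $\|\mathbf u\|^2+\|\mathbf v\|^2=1$ and

$$F=\Big|\sum_j(u_j+\mathrm iv_j)^2\Big|^2=\big(\|\mathbf u\|^2-\|\mathbf v\|^2\big)^2+4\langle\mathbf u,\mathbf v\rangle^2 .$$

The upper bound on $T_K^2$ therefore equals $1-F$. ∎

**Lemma A.3.** *For $L\ge2$ and $0<\theta\le\pi/2$, we have $F(\pi-\theta)=F(\theta)$ and*

$$F(\theta)\le\frac{\pi^2}{4(L\theta)^2},\qquad c\min\{1,L\theta\}^2\le1-F(\theta)\le\min\{1,L\theta\}^2 .$$

*Proof.* The symmetry is immediate, and the first bound follows from $\sin\theta\ge2\theta/\pi$. Next,

$$1-F=2\operatorname{avg}\sin^2(\theta\Delta),\qquad \operatorname{avg}\Delta^2=\frac{L^2-1}{6}.$$

Together with $F\ge0$, these give the upper bound on $1-F$. If $L\theta\le2$, they also give the lower bound, since $\sin u\ge u(\sin2)/2$ on $[0,2]$. If $L\theta>2$, the first bound gives $F\le\pi^2/16<1$. ∎

### A.2 Proof of Theorem 4.1

Let $n=\lfloor L/2\rfloor$, and let $\Omega$ be the set of $L$ odd multiples of $\pi/L$ in $(-\pi,\pi]$. It consists of the numbers $\pm\omega_r$, together with $\pi$ when $L$ is odd. The vectors $(e^{\mathrm i\omega j})_j$, $\omega\in\Omega$, are orthogonal on any $L$ consecutive integers. Since $e^{\mathrm i\omega L}=-1$,

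$$\sum_{\Delta=1}^{L-1}e^{\mathrm i\omega\Delta}=\frac2{1-e^{\mathrm i\omega}}-1=\mathrm i\cot\frac\omega2\qquad(\omega\in\Omega). \tag{4}$$

**Upper bound.** The $2n$ vectors

$$\mathbf u_r=\sqrt{2/L}\,\big(\cos(\omega_rj)\big)_{j=1}^L,\qquad \mathbf v_r=\sqrt{2/L}\,\big(\sin(\omega_rj)\big)_{j=1}^L$$

are orthonormal. Hence $K=\sum_r(\mathbf u_r\mathbf v_r^\top-\mathbf v_r\mathbf u_r^\top)$ is antisymmetric with norm one. Its entries are $K_{ij}=K(j-i)$, where

$$K(\Delta)=\frac2L\sum_{r=1}^n\sin(\omega_r\Delta)=\frac2L\cdot\frac{\sin^2(n\pi\Delta/L)}{\sin(\pi\Delta/L)}\ge0\qquad(1\le\Delta<L).$$

Thus $T_K$ has the nonnegative sine coefficients $p_\Delta=2(1-\Delta/L)K(\Delta)$. Using $K(L-\Delta)=K(\Delta)$ and then (4),

$$\sum_{\Delta=1}^{L-1}p_\Delta=\sum_{\Delta=1}^{L-1}K(\Delta)=\frac2L\sum_r\cot\frac{\omega_r}2=\Lambda_L .$$

Inequality (3) and Lemma A.2 now give

$$\Lambda_L^2\gamma^2\le\int T_K^2\,d\mu\le\int(1-F)\,d\mu=1-\rho .$$

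**Equality.** Expand the vector $(0,1,\dots,1)$, indexed by $\Delta=0,\dots,L-1$, in the orthogonal basis above. By (4), its coefficient at $\omega$ is $-\mathrm i\cot(\omega/2)/L$, which vanishes at $\omega=\pi$. Pairing $\pm\omega_r$ gives

$$\frac2L\sum_r\cot\frac{\omega_r}2\,\sin(\omega_r\Delta)=1\qquad(1\le\Delta<L). \tag{5}$$

Since $F(0)=1$ and $F(\omega_r)=0$, the spectrum (1) has correlation $\rho$. It uses $n+1$ planes.

If $\rho<1$, apply (2) with $a_s=1$ on the rotating planes and $a_s=0$ on the remaining plane. By (5), the numerator is $(1-\rho)/\Lambda_L$, and the denominator is $\sqrt{1-\rho}$. Hence $\gamma\ge\sqrt{1-\rho}/\Lambda_L$. If $\rho=1$, then $\gamma=0$ and equality again holds. ∎

### A.3 Proof of Theorem 4.2

We first correct the sine integral so that it uses only frequencies in $[1/L,1]$. We then replace the integral by the RoPE sum.

**Lemma A.4 (A Band-Limited Step).** *Define*

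$$G(\theta)=\big(1+13\,\theta(1-\theta)\big)\mathbf 1_{[1/L,\,1]}(\theta)+10\cdot\mathbf 1_{[1/L,\,2/L]}(\theta).$$

*Then, for $1\le\Delta\le L$,*

$$\int_{1/L}^1G(\theta)\sin(\theta\Delta)\,\frac{d\theta}\theta\ge\frac\pi2 .$$

*Proof.* Integration by parts gives $\big|\int_\Delta^\infty\frac{\sin u}u\,du\big|\le2/\Delta$. Therefore

$$\int_0^1\sin(\theta\Delta)\,\frac{d\theta}\theta\ge\frac\pi2-\frac2\Delta .$$

Since $(\sin\Delta)/\Delta\le\sin1$ for $\Delta\ge1$,

$$13\int_0^1(1-\theta)\sin(\theta\Delta)\,d\theta=13\,\frac{\Delta-\sin\Delta}{\Delta^2}\ge\frac{13(1-\sin1)}\Delta\ge\frac2\Delta .$$

These two expressions sum to at least $\pi/2$. Deleting $[0,1/L]$ from the range of integration loses at most $(1+13/4)\Delta/L=4.25\,\Delta/L$.

On $[1/L,2/L]$ we have $\theta\Delta\le2$, so $\sin(\theta\Delta)\ge\theta\Delta(\sin2)/2$. The last term of $G$ therefore adds at least $5(\sin2)\Delta/L>4.5\,\Delta/L$. ∎

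**Discretization.** We use van der Corput's derivative estimate (Titchmarsh, 1986, Theorems 5.9, 5.11, and 5.13). Let $r\ge2$ and $\kappa=2^{r-1}$. Suppose $\phi$ is a real $C^r$ function on an interval $I$ of length $|I|\ge1$, with $0<\tau\le|\phi^{(r)}|\le3\tau$ on $I$. Then

$$\Big|\sum_{s\in I\cap\mathbb Z}e^{2\pi\mathrm i\phi(s)}\Big|=O_r\Big(|I|\,\tau^{1/(2\kappa-2)}+|I|^{1-2/\kappa}\,\tau^{-1/(2\kappa-2)}\Big). \tag{6}$$

**Lemma A.5.** *Fix $\eta'>0$ and suppose $N\ge L^{\eta'}$. As $L\to\infty$, uniformly over $1\le\Delta\le L$ and intervals $I\subseteq[0,\ell]$,*

$$\frac1N\sum_{s\in\mathbb Z:\ s/N\in I}\exp\big(\mathrm i\Delta e^{-s/N}\big)=\int_I\exp\big(\mathrm i\Delta e^{-u}\big)\,du+o(1).$$

*Proof.* Put $y=\Delta e^{-u}$, and split $I$ according to whether $y\le\sqrt N$.

Where $y\le\sqrt N$, the integrand has total variation at most $\sqrt N$. The Riemann-sum error on this part is $O(N^{-1/2})$.

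Where $y>\sqrt N$, the integral has the form $\int e^{\mathrm iy}\,dy/y$, which is $O(N^{-1/2})$ by integration by parts. To bound the sum, split this part into at most $\ell+1$ intervals of length at most one. On each of them, $y\in[N^\alpha,eN^\alpha]$ for some $\alpha\in[1/2,1/\eta']$. Apply (6) with

$$\phi(s)=\frac{\Delta e^{-s/N}}{2\pi},\qquad r=\lfloor\alpha+3/2\rfloor\ge2,\qquad\tau=\frac{N^{\alpha-r}}{2\pi}.$$

Here $N^{-3/2}\le2\pi\tau\le N^{-1/2}$, and $s$ ranges over an interval of length at most $N$. A range of length less than one contributes $O(1)$. Otherwise the sum is

$$O_r\Big(N^{1-\frac1{4\kappa-4}}+N^{1-\frac2\kappa+\frac3{4\kappa-4}}\Big).$$

Both exponents are below one because $\kappa\ge2$, and $r$ is bounded in terms of $\eta'$. After division by $N$, all pieces together contribute $O_{\eta'}(\ell N^{-\epsilon})=o(1)$ for some $\epsilon=\epsilon(\eta')>0$. ∎

**Balanced query.** Put $N=m/\ln b$. The frequencies are $e^{-s/N}$ for $s=0,\dots,m-1$, and $N\ge L^{\eta/2}$ for large $L$. Since $\ln b\ge\ell$, the points $s/N$ include every grid point of $[0,\ell)$.

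For $0<\theta\le1$, Lemma A.3 gives

$$\big|1-F(\theta)-\mathbf 1\{\theta\ge1/L\}\big|\le C\min\big\{(L\theta)^2,(L\theta)^{-2}\big\}. \tag{7}$$

The right side sums to $O(N)$ over the geometric frequencies, and $N\ell+O(1)$ frequencies are at least $1/L$. Hence

$$1-\rho=\frac{\ell+O(1)}{\ln b}\to\frac1\beta .$$

Take $a_s=G(\theta_s)$ in (2). On $[1/L,1]$ we have $|G^2-1|\le C\theta+C\,\mathbf 1\{\theta\le2/L\}$, and $G$ vanishes below $1/L$. It follows that

$$\frac1m\sum_sG(\theta_s)^2=\frac{\ell+O(1)}{\ln b}.$$

The function $u\mapsto G(e^{-u})$ has supremum and total variation bounded independently of $L$. It is therefore a difference of two uniformly bounded monotone functions, whose superlevel sets are intervals. Integrating Lemma A.5 over these level sets and applying Lemma A.4 gives, uniformly for $1\le\Delta<L$,

$$\frac1m\sum_sG(\theta_s)\sin(\theta_s\Delta)=\frac1{\ln b}\Big(\int_{1/L}^1G(\theta)\sin(\theta\Delta)\frac{d\theta}\theta+o(1)\Big)\ge\frac{\pi/2-o(1)}{\ln b}.$$

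Thus $\gamma\ge(\pi/2-o(1))/\sqrt{\ell\ln b}$. Theorem 4.1 supplies the matching upper bound, and $\mathcal E\to1$.

**Gaussian query.** Here $w_s=Z_s/\sum_tZ_t$, where the $Z_s$ are independent exponential variables of mean one. For any deterministic sequence with $|c_s|\le C$, Bernstein's inequality gives

$$\Pr\Big[\Big|\frac1m\sum_s(Z_s-1)c_s\Big|>\ell^{-2}\Big]\le2e^{-cm/\ell^4}.$$

Apply this to the $L+2$ sequences $1$, $1-F(\theta_s)$, $G(\theta_s)^2$, and $G(\theta_s)\sin(\theta_s\Delta)$ for $1\le\Delta<L$. Since $m\ge L^\eta$, a union bound shows that, with probability tending to one, every weighted average used above differs from its balanced value by $O(\ell^{-2})$. This is $o(1/\ln b)$, so the conclusions are unchanged. ∎

### A.4 Proof of Theorem 4.3

The witness in App. A.2 tests all distance scales at once. We now reweight the scales and show that distances near $L^x$ test only frequencies near $L^{-x}$.

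**Lemma A.6 (Localization in Scale).** *Let $L\ge3$, and let $\lambda:[0,1]\to[0,M]$ be $M$-Lipschitz. Define*

$$P_\lambda(\theta)=\frac2\pi\sum_{\Delta=1}^{L-1}\lambda\Big(\frac{\ln\Delta}\ell\Big)\Big(\frac1\Delta-\frac1L\Big)\sin(\theta\Delta).$$

*Its coefficients are nonnegative and sum to $\Lambda_L\int_0^1\lambda+O(M)$. For all $\theta\in[0,\pi]$,*

$$|P_\lambda(\theta)|\le\sqrt{1-F(\theta)}\,\Big(\lambda(x(\theta))+\frac{CM}\ell\Big). \tag{8}$$

*Consequently, every rotary head with $\rho<1$ satisfies*

$$\mathcal E\int_0^1\lambda(x)\,dx\le\Big(\int\lambda^2\,d\nu\Big)^{1/2}+\frac{CM}\ell . \tag{9}$$

*Proof.* The function $\lambda(\ln u/\ell)/u$ has derivative bounded by $2M/u^2$ in absolute value almost everywhere. Its integral over $[1,L]$ is $\ell\int_0^1\lambda$. Comparing the sum with this integral gives the stated coefficient sum.

*Constant weight.* For $\lambda\equiv1$ we have $P_1=T_K$, where $K_{ij}=1/(\pi(j-i))$ for $i\ne j$ and $K_{ii}=0$. This matrix is a finite section of the convolution operator with symbol $\mathrm i(1-\theta/\pi)$ on $(0,2\pi)$. Its norm is therefore at most one, which is Hilbert's inequality. Lemma A.2 gives $|P_1|\le\sqrt{1-F}$.

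*The error term.* Fix $\theta\in(0,\pi]$. Let $N=L^{x(\theta)}$, which is $1/\theta$ clipped to $[1,L]$, and put

$$d(u)=\lambda\Big(\frac{\ln u}{\ell}\Big)-\lambda\Big(\frac{\ln N}{\ell}\Big).$$

Then $|d(u)|\le(M/\ell)|\ln(u/N)|$, and $|d'(u)|\le M/(\ell u)$ almost everywhere. Define

$$E(\theta)=P_\lambda(\theta)-\lambda(x(\theta))P_1(\theta)=\frac2\pi\sum_{\Delta=1}^{L}d(\Delta)\Big(\frac1\Delta-\frac1L\Big)\sin(\theta\Delta).$$

By Lemma A.3, inequality (8) will follow from

$$|E(\theta)|\le\frac{CM}\ell\min\{1,\,L\theta,\,L(\pi-\theta)\}. \tag{10}$$

*Terms with $\Delta\le N$.* Using $|\sin(\theta\Delta)|\le\theta\Delta$, their total is at most

$$\frac{M\theta}\ell\sum_{\Delta\le N}\ln\frac N\Delta\le\frac{M\theta N}\ell\le\frac{\pi M}\ell\min\{1,L\theta\}.$$

*Terms with $\Delta>N$.* These occur only if $\theta>1/L$, in which case $N\theta\ge1$. The function $d(u)(1/u-1/L)$ vanishes at $u=L$. Its total variation on $[N,L]$ is at most

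$$\frac M\ell\int_N^\infty\frac{1+\ln(u/N)}{u^2}\,du=\frac{2M}{\ell N}.$$

Sums of $\sin(\theta\Delta)$ over consecutive integers are bounded by $1/\sin(\theta/2)\le\pi/\theta$. Summation by parts bounds the contribution of these terms by $CM/(\ell N\theta)\le CM/\ell$.

We have shown $|E|\le(CM/\ell)\min\{1,L\theta\}$ for all $\theta$. This proves (10) for $\theta\le\pi/2$.

*Frequencies near $\pi$.* On $[\pi/2,\pi]$ we have $N=1$, so $d$ does not depend on $\theta$. Thus $E(\pi)=0$ and

$$E'(\theta)=\frac2\pi\sum_{\Delta=1}^Ld(\Delta)\Big(1-\frac\Delta L\Big)\cos(\theta\Delta).$$

The sequence $d(\Delta)(1-\Delta/L)$ has total variation at most $2M$ and vanishes at $\Delta=L$. Partial sums of the cosines are bounded by $\sqrt2$. Hence $|E'|\le CM$, and

$$|E(\theta)|\le CM(\pi-\theta)\le\frac{CM}{\ell}\,L(\pi-\theta).$$

This completes the proof of (10), and hence of (8). The case $\theta=0$ of (8) is trivial.

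*Conclusion.* Insert $P_\lambda$ in (3). Inequality (8) and the triangle inequality in $L^2(\nu)$ give

$$\gamma\Big(\Lambda_L\int_0^1\lambda-CM\Big)\le\sqrt{1-\rho}\,\Big[\Big(\int\lambda^2d\nu\Big)^{1/2}+\frac{CM}\ell\Big].$$

Divide by $\sqrt{1-\rho}$. Theorem 4.1 gives $\gamma/\sqrt{1-\rho}\le1/\Lambda_L\le C/\ell$, and (9) follows. ∎

**Proof of the theorem.** Let $W=W_1(\nu,\mathcal U)$. By Kantorovich–Rubinstein duality, there is a 1-Lipschitz function $\varphi$ with

$$\int_0^1\varphi(x)\,dx=0,\qquad\int\varphi\,d\nu=-W .$$

It satisfies $|\varphi(x)|\le\int_0^1|x-y|\,dy\le1/2$. In particular $W\le1/2$, so $\lambda=1+4W\varphi$ meets the hypotheses of Lemma A.6 with $M=2$. We have $\int_0^1\lambda=1$ and

$$\int\lambda^2\,d\nu=1-8W^2+16W^2\int\varphi^2\,d\nu\le1-4W^2 .$$

By (9), $\mathcal E\le\sqrt{1-4W^2}+C/\ell$. Squaring proves the first claim.

For the second claim, let $\lambda$ be the tent function of slope one supported on the given interval. Then $\int_0^1\lambda=t^2/4$ and $\int\lambda^2d\nu=0$. Applying (9) with $M=1$ gives $\mathcal E\le C/(t^2\ell)$. ∎

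### A.5 Proof of Theorem 4.4

**Upper bound.** The function $\lambda=1/h$ is bounded and Lipschitz. It has $\int_0^1\lambda=H$, and weak convergence gives $\int\lambda^2d\nu\to H$. By (9), $\mathcal EH\le\sqrt H+o(1)$.

**Sampled frequencies.** The sampling step is the usual random-feature argument (Rahimi and Recht, 2007). Random frequencies with logarithmic density also appear in Bourgain's (1984) construction of small sine sums.

Set $a(\theta)=G(\theta)/h(x(\theta))$, with $G$ from Lemma A.4. This function is bounded uniformly in $L$, and $a(0)=0$. For one sampled frequency $\theta$ and $1\le\Delta<L$, the substitution $\theta=L^{-x}$ gives

$$\mathbb E\big[a(\theta)\sin(\theta\Delta)\big]=\frac{1-\rho_0}\ell\int_{1/L}^1G(\theta)\sin(\theta\Delta)\frac{d\theta}\theta\ge\frac{(1-\rho_0)\pi}{2\ell}.$$

For each $x\in(0,1)$, we have $G(L^{-x})\to1$ and $F(L^{-x})\to0$. Bounded convergence yields

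$$\mathbb E\,a(\theta)^2\to(1-\rho_0)H,\qquad\mathbb E\big[1-F(\theta)\big]\to1-\rho_0,\qquad\mathbb E\,\frac{1-F(\theta)}{h(x(\theta))^2}\to(1-\rho_0)H .$$

These are expectations of $L+2$ uniformly bounded functions. By Hoeffding's inequality and a union bound, with probability tending to one, all their empirical averages are within $O_h(\sqrt{\ell/m})=o(1/\ell)$ of their expectations.

On this event, $\rho=\rho_0+o(1)$, and (2) gives

$$\gamma\ge(1-o(1))\,\frac{\pi\sqrt{1-\rho_0}}{2\ell\sqrt H}.$$

Thus $\mathcal E\ge H^{-1/2}-o(1)$. On the same event, $\int h^{-2}\,d\nu=H+o(1)$. Applying (9) with $\lambda=1/h$ gives $\mathcal E\le H^{-1/2}+o(1)$. ∎

### A.6 Proof of Proposition 4.5

We use Dirichlet's pigeonhole argument. Let $Q=\lfloor(L/2)^{1/m}\rfloor$, and divide $(\mathbb R/2\pi\mathbb Z)^m$ into $Q^m$ cubes of side $2\pi/Q$. Two of the points $(\theta_sn)_s$, for $n=0,2,\dots,2Q^m$, lie in the same cube. Hence there is an integer $N\in[2,L]$ such that every $\theta_sN$ is within $2\pi/Q$ of a multiple of $2\pi$. It follows that

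$$\big|\sin\theta_s+\sin\big((N-1)\theta_s\big)\big|\le\frac{2\pi}Q\qquad\text{for all }s .$$

Inequality (3) gives $2\gamma\le2\pi/Q$. If $\gamma=\Omega(1/\ell)$, then $(L/2)^{1/m}=O(\ell)$, and taking logarithms proves the second claim. ∎

## Appendix B: Details on the Choice of Correlation

### B.1 Unequal Forward and Reverse Distances

A reverse prompt need not preserve the distance between the mask and the evidence token. Define

$$\rho'=\frac1{(L-1)^2}\sum_{\Delta_1,\Delta_2=1}^{L-1}\mathbf q^\top R(\Delta_1+\Delta_2)\mathbf q ,$$

the average correlation of $S(\Delta_1)$ and $S(-\Delta_2)$ under an isotropic key. The frontier is asymptotically the same, and standard RoPE still attains it.

**Proposition B.1.** *Uniformly over rotary heads, $\Lambda_L^2\gamma^2\le(1+o(1))(1-\rho')$ as $L\to\infty$. In the balanced setting of Theorem 4.2, $\rho'\to1-1/\beta$.*

*Proof.* Put $\chi(\theta)=(L-1)^{-1}\sum_{\Delta=1}^{L-1}e^{\mathrm i\theta\Delta}$ and $\Psi=1-\operatorname{Re}\chi^2$, so that $1-\rho'=\int\Psi\,d\mu$. The function $|\chi(\theta)|^2$ is the kernel $F$ for length $L-1$, evaluated at $\theta/2$. For $L\ge3$, Lemma A.3 therefore gives

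$$\Psi(\theta)\ge c\min\{1,L\theta\}^2\ge c\big(1-F(\theta)\big),\qquad|\Psi(\theta)-1|\le\frac C{(L\theta)^2}.$$

Fix $\epsilon\in(0,1/2)$. Let $\lambda$ equal one on $[0,1-2\epsilon]$, vanish on $[1-\epsilon,1]$, and be linear in between. Wherever $\lambda(x(\theta))>0$, we have $L\theta>L^\epsilon$, so $\Psi=1+o(1)$ there. The error term in (8) is $O_\epsilon(\sqrt\Psi/\ell)$ everywhere. Hence $|P_\lambda|\le(1+o(1))\sqrt\Psi$ uniformly on $[0,\pi]$.

By (3),

$$(1-2\epsilon-o(1))\,\Lambda_L\gamma\le(1+o(1))\sqrt{1-\rho'} .$$

Since $\epsilon$ is arbitrary, the first claim follows.

For the second claim, $1-\cos u\le u^2/2$ gives $\Psi\le2(L\theta)^2$. Thus (7) holds with $\Psi$ in place of $1-F$, and the same summation yields $1-\rho'=(\ell+O(1))/\ln b$. ∎

### B.2 Anisotropic Keys

The covariance assumption of Jeon et al. (2026) allows anisotropy within each rotary plane. The exact bound persists when the margin is measured in the corresponding norm.

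Fix $\mathbf q$, and let the key have any block-diagonal covariance $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_m)$, scaled so that $\operatorname{avg}\operatorname{Var}S(\Delta)=1$. Define the pooled correlation

$$\rho_\Sigma=\operatorname{avg}\operatorname{Cov}\big(S(\Delta),S(-\Delta)\big).$$

Define $\gamma_\Sigma$ as in Sec. 3, but maximize over keys $\Sigma^{1/2}\mathbf z$ with $\|\mathbf z\|\le1$.

**Proposition B.2.** *For every $L\ge2$, we have $\rho_\Sigma+\Lambda_L^2\gamma_\Sigma^2\le1$.*

*Proof.* The variables $\xi_s=\mathbf q_s^\top J\mathbf k_s$ are uncorrelated, with variances $v_s=\|\Sigma_s^{1/2}J^\top\mathbf q_s\|^2$. Since $S(\Delta)-S(-\Delta)=2\sum_s\xi_s\sin(\theta_s\Delta)$,

$$1-\rho_\Sigma=\tfrac12\operatorname{avg}\operatorname{Var}\big(S(\Delta)-S(-\Delta)\big)=\sum_sv_s\big(1-F(\theta_s)\big).$$

For the key $\Sigma^{1/2}\mathbf z$ attaining $\gamma_\Sigma$, we have $|\xi_s|\le\sqrt{v_s}\,\|\mathbf z_s\|$. With $T_K$ from App. A.2, Cauchy–Schwarz and Lemma A.2 give

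$$\Lambda_L\gamma_\Sigma\le\sum_s\xi_sT_K(\theta_s)\le\Big(\sum_sv_sT_K(\theta_s)^2\Big)^{1/2}\le\sqrt{1-\rho_\Sigma}. \qquad∎$$
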